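# Gaussian conditional independence determines the local field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a non-archimedean local field $K$ is determined up to isomorphism by the conditional independence implications that its non-degenerate Gaussian vectors satisfy, taken over all dimensions. It is also determined by the closed convex cones spanned by the coefficients of its tropicalized Gaussians, and these cones are rational polyhedral. We then address the questions of El Maazouz and Tran on conditional independence models in the Bruhat-Tits building. Models of acyclic digraphs are contractible and can be fitted to full-rank data by regression. For general models, every finite connected simplicial complex is homeomorphic to a connected component of some model, and deciding whether a maximum likelihood estimate exists is at least as hard as Hilbert's tenth problem over the valuation ring.

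## 1. Introduction

By a local field we mean a finite extension of $\mathbb Q_p$ or a field $\mathbb F_q((t))$. Let $K$ be such a field, with valuation ring $\mathcal O$, uniformizer $\pi$ and residue field $k=\mathbb F_q$. Evans [Eva01] showed that the Gaussian measures on $K^d$ are the uniform distributions on lattices. All Gaussians below are non-degenerate, so all lattices have full rank.

The statistical study of these measures was begun by El Maazouz and Tran [EMT19]. They proved that independence given a fixed set of coordinates is governed by an $\mathbb F_q$-realizable matroid, and that tropicalized Gaussians in dimension two correspond to supermodular functions. They conjectured the same correspondence in all dimensions. They also asked what conditional independence models look like in the Bruhat-Tits building, and whether they are easy to fit.

These two results, and the conjecture, involve $K$ only through $q$. Our main theorem says that when the dimension and the conditioning set vary, each of conditional independence and tropicalization recovers the whole field.

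If $X$ is uniform on a lattice $L$, then
$$-\log_q \mathbb P(\operatorname{val}X\ge v)=\max_{I\subseteq[d]}\Big(\sum_{i\in I}v_i-c_I(L)\Big),\qquad v\in\mathbb Z^d, \tag{1.1}$$
for unique integers $c_I(L)$ [EM22]. Let $\mathcal C_d(K)$ be the closed convex cone generated by the vectors $c(L)=(c_I(L))_I$. An *implication* $\Sigma\Rightarrow\tau$ consists of a set $\Sigma$ of conditional independence statements and one more statement $\tau$.

**Theorem 1.1.** *For local fields $K$ and $K'$, the following are equivalent.*

1. *$K$ is isomorphic, as a topological field, to a subfield of $K'$.*
2. *For every $d$ and every Gaussian on $K^d$, some Gaussian on $K'^d$ satisfies exactly the same conditional independence statements.*
3. *For every $d$, every implication valid for Gaussians on $K'^d$ is valid for Gaussians on $K^d$.*
4. *$\mathcal C_d(K)\subseteq\mathcal C_d(K')$ for every $d$.*

*In particular, two local fields with the same valid implications in all dimensions, or with the same tropicalized Gaussians in all dimensions, are isomorphic.*

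El Maazouz [EM22] proved that $c(L)$ is supermodular and computed the possible vectors for $d=3$. Supermodularity is known not to be sufficient. Al Ahmadieh, Rincón, Vinzant and Yu [ARVY24] relate these vectors, for infinite residue fields, to $M^\natural$-concave functions and tropical Grassmannians, which depend on the characteristic [SS04]. Theorem 1.1 shows how much a corrected conjecture must contain. No description valid in all dimensions can depend only on $k$, or only on $\mathcal O/\pi^N$ for a fixed $N$, even if one asks just for the linear inequalities. In each dimension, however, the list of inequalities is finite.

**Theorem 1.2.** *For every $K$ and $d$, the cone $\mathcal C_d(K)$ is rational polyhedral. For each fixed $K$, it is decidable whether an implication, or an integer linear inequality in the $c_I$, holds for all Gaussians over $K$.*

It matters here that the coordinates are scalars. For general discrete variables, implication is undecidable [Li23], and the rank cones of twenty or more subspaces are not polyhedral [Sun26]. The entropy cones of abelian groups and of vector spaces are known to differ (see the account in [Kha26]).

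We now turn to the questions on models. Write $\mathcal M_\Sigma(K)$ for the set of lattices whose Gaussians satisfy $\Sigma$. Let $\mathcal G$ be an acyclic digraph on $[d]$, numbered so that the parents $\operatorname{pa}(i)$ lie in $[i-1]$. Its model $\mathcal M_{\mathcal G}(K)$ requires each $X_i$ to be independent of its other predecessors given $X_{\operatorname{pa}(i)}$. This includes the model $\mathcal M_{I,J}$ of [EMT19], where the $X_j$, $j\in J$, are mutually independent given $X_I$. To see this, list $I$ first and $J$ second, put $\operatorname{pa}(j)=I$ for $j\in J$, and put $\operatorname{pa}(i)=[i-1]$ otherwise.

**Theorem 1.3.** *Fix a local field $K$.*

1. *For data of full rank, $d$ regressions produce a maximum likelihood estimate in $\mathcal M_{\mathcal G}(K)$.*
2. *Let $F(x,\theta)=0$ be a finite system of integer polynomial equations with a parameter $\theta\in\mathcal O$. One can construct in polynomial time a set $\Sigma$ and a dataset with entries in $\{0,1,\theta\}$ such that the likelihood attains its supremum on $\mathcal M_\Sigma(K)$ if and only if the system has no solution over $\mathcal O$.*
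3. *Given $\Sigma$ and full-rank data with entries in $\{0,1,\pi\}$, computing the maximal likelihood on $\mathcal M_\Sigma(K)$ is NP-hard.*

For $K=\mathbb F_p((t))$ and $\theta=t$, the Diophantine question in (2) is Hilbert's tenth problem over $\mathbb F_p[[t]]$. As far as we know, it has been proved decidable only under hypotheses such as resolution of singularities [DS03].

We also write $\mathcal M_\Sigma(K)$ for the subcomplex of the building $\mathcal B_d(K)$ induced on the classes of its lattices.

**Theorem 1.4.**

1. *Every $\mathcal M_{\mathcal G}(K)$, and so every $\mathcal M_{I,J}$, is a contractible union of apartments.*
2. *For every finite system $F$ of integer polynomials there are $d$ and $\Sigma$ such that, for all $K$, the complex $\mathcal M_\Sigma(K)$ is the standard apartment with a rooted tree attached at each vertex. Level $N$ of this tree is*
$$\{x \text{ over } \mathcal O/\pi^N: F(x)=0\}\times\big((\mathcal O/\pi^N)^\times\big)^{d-1},$$
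*and its edges are given by reduction.*
3. *For every finite connected simplicial complex $\Delta$ there are $d$ and $\Sigma$ such that, for all $K$, some connected component of $\mathcal M_\Sigma(K)$ is homeomorphic to $\Delta$.*

We encode equations by von Staudt's method, as in Mnëv's universality theorem and its version for schemes [Mnë88, LV13]. The closest statistical precedent is Boege's use of this method for real Gaussians [Boe21]. Our parameter space is discrete, so a Gaussian stores a solution only to finite precision. The point is that conditional independence can force a common precision on all coordinates, and so reach the rings $\mathcal O/\pi^N$. These rings also govern the local geometry of the building [ST15].

Section 2 translates Gaussians into configurations in finite modules. Section 3 contains the proofs of Theorems 1.1, 1.2 and 1.3, and Section 4 that of Theorem 1.4. Section 5 lists what remains open.

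## 2. Background and notations

### 2.1 Lattices and their coefficients

We normalize $\operatorname{val}\pi=1$, write $\varepsilon_1,\dots,\varepsilon_d$ for the standard basis, and let $\lambda$ be the Haar measure with $\lambda(\mathcal O^d)=1$. For a lattice $L=A\mathcal O^d$, let $L_I$ be its projection to $K^I$, and put
$$c_I(L)=-\log_q\lambda(L_I)=\min_{|J|=|I|}\operatorname{val}\det A_{I,J}. \tag{2.1}$$
These are the coefficients in (1.1). Indeed, for $D=\prod\pi^{v_i}\mathcal O$ we have $\mathbb P(X\in D)=\lambda(D)/\lambda(L+D)$, and $\lambda(L+D)$ is computed from the maximal minors of $(A\mid\operatorname{diag}\pi^{v_i})$.

For disjoint sets $I,J,C$, the *defect* of the statement $X_I\perp X_J\mid X_C$ is the linear form
$$\delta(I,J\mid C)=c_{I\cup J\cup C}+c_C-c_{I\cup C}-c_{J\cup C}.$$
Given $X_C$, the vector $X_{I\cup J}$ is uniform on a coset of $\Lambda=\{x_{I\cup J}:x\in L,\ x_C=0\}$. The index of $\Lambda$ in $\Lambda_I\times\Lambda_J$ is $q^\delta$. Thus $\delta\ge0$, with equality exactly when the statement holds.

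### 2.2 Gaussians as configurations

A *configuration* is a tuple $v=(v_1,\dots,v_d)$ generating a finite $\mathcal O$-module $M$, taken up to isomorphism. Such tuples realize matroids over $\mathcal O$ in the sense of Fink and Moci [FM16]. Angle brackets denote spans, and $h(I)$ is the length of $\langle v_I\rangle$. We call $v$ *tight* if each $v_i$ lies in the span of the others. For tight $v$ and $n\in\mathbb Z^d$, define
$$L(v,n)=\{x\in K^d:\ v_i\mapsto\pi^{-n_i}x_i \text{ defines an $\mathcal O$-linear map } M\to K/\mathcal O\}.$$

**Lemma 2.1.** *The map $(v,n)\mapsto L(v,n)$ is a bijection onto the set of lattices in $K^d$. For $L=L(v,n)$:*

1. *$L\cap K\varepsilon_i=\pi^{n_i}\mathcal O\varepsilon_i$, and $c_I=\sum_{i\in I}n_i-h(I)$.*
2. *$\delta(I,J\mid C)$ is the length of $(\langle v_I,v_C\rangle\cap\langle v_J,v_C\rangle)/\langle v_C\rangle$.*
3. *If $i\notin C$ and $J=[d]\setminus(C\cup\{i\})$, then $\delta(i,J\mid C)$ is the length of $\langle v_i,v_C\rangle/\langle v_C\rangle$.*

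*Proof.* The functor $\operatorname{Hom}(-,K/\mathcal O)$ is an exact, length-preserving duality on finite $\mathcal O$-modules. Fix $n$ and put $D=\prod\pi^{n_i}\mathcal O$. Lattices $L\supseteq D$ correspond to finite submodules $L/D$ of $K^d/D\cong(K/\mathcal O)^d$. By duality they correspond to configurations: $M$ is the dual of $L/D$, and $v_i(x)=\pi^{-n_i}x_i$.

We have $L\cap K\varepsilon_i=\pi^{n_i}\mathcal O\varepsilon_i$ exactly when no nonzero map $M\to K/\mathcal O$ kills all $v_j$ with $j\neq i$. This means that these $v_j$ generate $M$, which gives the bijection. The module $\langle v_I\rangle$ is dual to $L_I/D_I$, which gives (1). Hence
$$\delta(I,J\mid C)=h(I\cup C)+h(J\cup C)-h(I\cup J\cup C)-h(C),$$
and (2) follows. In (3), the two middle terms cancel by tightness. ∎

So the conditions
$$v_i\in\langle v_C\rangle\qquad\text{and}\qquad\langle v_I,v_C\rangle\cap\langle v_J,v_C\rangle=\langle v_C\rangle \tag{2.2}$$
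are both conditional independence statements. From now on we specify models by such conditions, and name each coordinate after its vector.

The conditions (2.2) make sense in a module over any commutative ring $\mathcal A$. Call $v_1,\dots,v_r$, with $r\geq3$, a *circuit* if each lies in the span of the others and the spans of any $r-1$ of them have direct sum. This is a finite list of conditions (2.2). So is being a circuit modulo $\langle v_C\rangle$.

**Lemma 2.2.** *The members of a circuit have a common annihilator $\mathfrak a$. Any $r-1$ of them form a basis of a free $\mathcal A/\mathfrak a$-module, in which the remaining one has unit coordinates.*

*Proof.* Write $v_r=\sum_{i<r}\alpha_iv_i$. If $av_1=0$, then $av_r\in\langle v_r\rangle\cap\langle v_2,\dots,v_{r-1}\rangle=0$. By symmetry all annihilators agree. Since $v_1\in\langle v_2,\dots,v_r\rangle$, comparing coefficients of $v_1$ shows that $\alpha_1$ is invertible modulo $\mathfrak a$. The same holds for the other $\alpha_i$. ∎

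## 3. Proof of main results

### 3.1 Polynomial equations and conditional independence

Any finite system $F$ of integer polynomial equations can be rewritten as
$$x_0=0,\qquad x_1=1,\qquad\text{and equations } \rho:\ x_k=x_ix_j+x_l.$$
One adds a variable for $-1$ and one for each intermediate sum and product. This takes polynomial time. The new variables are determined by the old ones, so the solution set over every commutative ring is unchanged.

Introduce coordinates $e_0,e_1,e_2,u$, four coordinates $P_i,Q_i,D_i,W_i$ for each variable, and one coordinate $E_\rho$ for each equation $\rho$. Let $\Sigma_F$ consist of the following conditions.

* **(F1)** $e_0,e_1,e_2,u$ is a circuit.
* **(F2)** Each $Y$ among the $P_i,Q_i,D_i,E_\rho$ satisfies $Y\in\langle e_0,e_1,e_2\rangle$ and $e_0\in\langle Y,e_1,e_2\rangle$. Also $W_i\in\langle e_1,e_2\rangle$ and $e_1\in\langle W_i,e_2\rangle$.
* **(F3)** $P_0\in\langle e_0\rangle$, $Q_1\in\langle u\rangle$, and for each $i$,
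$$P_i\in\langle e_0,e_2\rangle,\quad Q_i\in\langle u,e_2\rangle\cap\langle P_i,e_1\rangle\cap\langle e_0,W_i\rangle,\quad D_i\in\langle P_i,e_1\rangle\cap\langle e_0,W_1\rangle.$$
* **(F4)** For $\rho$ as above, $E_\rho\in\langle D_j,e_2\rangle\cap\langle P_k,e_1\rangle\cap\langle P_l,W_i\rangle$.

For a solution $x$ over a ring $R$, let $w(x)$ be the tuple in $R^3$ in which $e_0,e_1,e_2$ is the standard basis, $u=(1,1,1)$, and
$$P_i=(1,0,x_i),\quad Q_i=(1,1,x_i),\quad D_i=(1,x_i,x_i),\quad W_i=(0,1,x_i),\quad E_\rho=(1,x_j,x_k).$$

**Proposition 3.1.** *A tuple generating an $\mathcal A$-module satisfies $\Sigma_F$ if and only if it is isomorphic to $(t_iw_i(x))_i$ for a quotient ring $R$ of $\mathcal A$, possibly zero, a solution $x$ of $F$ over $R$, and units $t_i\in R^\times$. The quotient $R$ and the solution $x$ are unique, and $t$ is unique up to a common factor. Every such tuple is tight.*

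*Proof.* Assume $\Sigma_F$. By (F1), (F2) and Lemma 2.2, the module is $R^3$ with $R=\mathcal A/\operatorname{Ann}(e_0)$. After scaling by units, $e_0,e_1,e_2,u$ are as stated, each $Y$ has the form $(1,a,b)$, and each $W_i$ has the form $(0,1,m)$. Over any commutative ring,
$$(1,a',b')\in\langle(1,a,b),e_2\rangle\iff a'=a,$$
$$(1,a',b')\in\langle(1,a,b),(0,1,m)\rangle\iff b'-b=m(a'-a).$$
So (F3) first gives $P_i=(1,0,x_i)$ for some $x_i$. It then gives the stated $Q_i$ and $W_i$, then $x_0=0$ and $x_1=1$, and then the stated $D_i$. The first two parts of (F4) give $E_\rho=(1,x_j,x_k)$, and the third is the equation $\rho$. The same equivalences prove the converse.

An automorphism of $R^3$ that rescales each of $e_0,e_1,e_2,u$ is a scalar, which gives uniqueness. Tightness is contained in (F1) and (F2). ∎

### 3.2 Recovering the field

Fix a non-principal ultrafilter $\mathcal U$ on $\mathbb N$. Let ${}^*\mathcal O'\subset{}^*K'$ be the ultrapowers of $\mathcal O'\subset K'$. A *test ring* for $K'$ is a quotient of a ring $\mathcal A$ with ${}^*\mathcal O'\subseteq\mathcal A\subseteq{}^*K'$. A *rule* is an assertion "$F(x)=0$ implies $G(x)=0$", where $F$ is a finite system of integer polynomials and $G$ is one more.

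**Lemma 3.2.** *If $K$ does not embed continuously in $K'$, then some rule holds in all test rings for $K'$ and fails in some $\mathcal O/\pi^N$.*

*Proof.* Let $p$ be the residue characteristic of $K$. If $p$ is a unit in $\mathcal O'$, take the rule "$p=0$ implies $1=0$", which fails in $k$. So assume that $K'$ also has residue characteristic $p$.

Suppose $\operatorname{char}K=0$ and $\operatorname{char}K'=p$. The rule "$0=0$ implies $p=0$" holds in test rings and fails in $\mathcal O/\pi^N$ for large $N$.

Suppose $\operatorname{char}K=p$ and $\operatorname{char}K'=0$. Put $e=\operatorname{val}'(p)$ and take the rule "$p=x^{e+1}=0$ implies $x^e=0$". It fails in $k[t]/(t^{e+1})$. An element of $\mathcal A$ is either a unit of $\mathcal A$ or lies in $\pi'\,{}^*\mathcal O'$. In the first case the hypothesis forces the test ring to be zero. In the second, $p$ divides $x^e$. So the rule holds in test rings.

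Finally, suppose the characteristics agree. In characteristic zero, Krasner's lemma gives a monic $\varphi\in\mathbb Z[x]$ with $K\cong\mathbb Q_p[x]/(\varphi)$. In characteristic $p$, choose a monic $\varphi\in\mathbb Z[x]$ with $k\cong\mathbb F_p[x]/(\varphi)$. In both cases $\varphi$ has a root in $\mathcal O$. It has none in $K'$, since a root would give an embedding.

By compactness of $\mathcal O'$, and because $\varphi$ is monic, $\operatorname{val}'\varphi$ is bounded above on $K'$. In characteristic $p$ the bound is $0$, as the residue field of $K'$ is a subfield of $K'$. So there is an integer $b\ge0$, equal to $0$ in characteristic $p$, such that $p^b/\varphi(x)\in\mathcal O'$ for all $x\in K'$. This passes to the ultrapower. Hence "$\varphi(x)=0$ implies $p^b=0$" holds in test rings. It fails in $\mathcal O/\pi^N$ for large $N$. ∎

The next step turns a rule into an inequality for all Gaussians, including those far from the model. Given a rule, enlarge $F$ by a variable $x_g$ and equations saying $x_g=G(x)$. Let $\tau$ be the statement $P_g\in\langle e_0\rangle$. In $w(x)$ it holds exactly when $G(x)=0$.

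**Proposition 3.3.** *If the rule holds in all test rings for $K'$, then there is a constant $C$ such that every Gaussian on $K'^d$ satisfies*
$$\delta(\tau)\le C\sum_{\sigma\in\Sigma_F}\delta(\sigma). \tag{3.1}$$

*Proof.* Otherwise there are tight configurations in $\mathcal O'$-modules $M_j$ for which $a_j=\delta(\tau)>0$ and $b_j=\sum_\sigma\delta(\sigma)$ satisfy $b_j/a_j\to0$. Consider the multiplicative set
$$S=\{(\pi'^{s_j})_j:\ s_j\in\mathbb Z_{\ge0},\ \lim\nolimits_{\mathcal U}s_j/a_j=0\}\subset{}^*\mathcal O'.$$
Put $\mathcal A=S^{-1}\,{}^*\mathcal O'$ and $M=S^{-1}\prod_{\mathcal U}M_j$. The configurations give a tuple in the $\mathcal A$-module $M$.

Each condition in $\Sigma_F$ asserts that an inclusion of submodules is an equality. By Lemma 2.1, the corresponding quotient in $M_j$ has length at most $b_j$, so it is killed by $\pi'^{b_j}$. Ultraproducts and localization commute with finite spans and finite intersections, and $(\pi'^{b_j})_j\in S$. Therefore the tuple in $M$ satisfies $\Sigma_F$ exactly.

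By Proposition 3.1, this tuple comes from a solution of $F$ in a test ring. The rule then gives $P_g\in\mathcal Ae_0$. Hence there is $(\pi'^{s_j})_j\in S$ with $\pi'^{s_j}P_g\in\mathcal O'e_0$ in $M_j$ for $\mathcal U$-almost all $j$. But $a_j$ is the length of the cyclic module $\langle P_g,e_0\rangle/\langle e_0\rangle$. So $a_j\le s_j$ for these $j$, contrary to the definition of $S$. ∎

*Proof of Theorem 1.1.* If $K\subseteq K'$, then $\operatorname{val}'=e\operatorname{val}$ on $K$ for some integer $e\geq1$. By (2.1), $c(\mathcal O'L)=e\,c(L)$. Thus (1) implies (2) and (4). Clearly (2) implies (3).

Suppose (1) fails, and take the rule of Lemma 3.2. By Proposition 3.3, the inequality (3.1) holds on $\mathcal C_d(K')$, and $\Sigma_F\Rightarrow\tau$ is valid over $K'$. Let $x$ violate the rule in $\mathcal O/\pi^N$. The Gaussian on $L(w(x),0)\subset K^d$ satisfies $\Sigma_F$ but not $\tau$. So (3) and (4) both fail.

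If $K$ and $K'$ embed in each other, then in characteristic zero they have equal degree over $\mathbb Q_p$, so the embeddings are onto. In characteristic $p$ they have isomorphic residue fields. Either way they are isomorphic. Finally, by (1.1), the law of $\operatorname{val}X$ determines $q$ and $c(L)$. ∎

**Example 3.4.** The fields $K=\mathbb Q_3(\sqrt3)$ and $K'=\mathbb Q_3(\sqrt{-3})$ have the same degree, ramification index and residue field. Since $-1$ is not a square in $\mathbb F_3$, we have $3/(x^2-3)\in\mathcal O'$ for all $x\in K'$. So "$x^2=3$ implies $3=0$" holds in all test rings for $K'$. It fails in $\mathcal O/\pi^3$ at $x=\sqrt3$. This gives an implication and a linear inequality that hold for all Gaussians over $K'$ and fail over $K$.

### 3.3 The cones of tropicalized Gaussians

We use the following results from model theory.

* **(M1)** A finite extension of $\mathbb Q_p$ has decidable theory as a valued field [PR84]. The image under $\operatorname{val}$ of a definable subset of $(K^\times)^m$ is a Presburger set [Clu03].
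* **(M2)** All henselian, non-trivially valued fields of characteristic $p$ with residue field $\mathbb F_q$ have the same existential theory in the language of valued fields without parameters. This theory is decidable [AF16].
* **(M3)** Tame fields form an elementary class with the relative embedding property [Kuh16, Theorem 7.1]. We need this case. Let $H_1,H_2$ be tame fields of characteristic $p$ with the same finite residue field $k$, and let $H_2$ be $|H_1|^+$-saturated. Then every embedding of the ordered value group of $H_1$ into that of $H_2$ is induced by a valued field embedding $H_1\to H_2$ over $k$.

*Proof of Theorem 1.2.* By (2.1), an integer linear equation or inequality in the $c_I$ is a quantifier-free condition on the entries of $A$. The existence of a counterexample is therefore an existential sentence, and decidability follows from (M1) and (M2).

For a valued field $H$, let $Z(H)$ be the set of vectors defined by the right side of (2.1) for $A\in\operatorname{GL}_d(H)$. In characteristic zero, $Z(K)$ is a Presburger set by (M1). It is thus a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_r$, and the finitely many vectors $b,p_i$ generate $\mathcal C_d(K)$.

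Now let $K=k((t))$. Let $H=k((t^{\mathbb Q}))$ be the Hahn series field, which is tame. Then $Z(K)\subseteq Z(H)$. Conversely, for a fixed $c\in Z(H)$, the sentence "there are $s\ne0$ and $A$ with $\operatorname{val}s>0$ and $c(A)=c\operatorname{val}s$" is existential. By (M2) it holds in $K$. So $Z(H)$ and $Z(K)$ generate the same cone.

Let $H_1,H_2$ be models of the theory of $H$. Suppose $\gamma_1\in Z(H_1)$ and a tuple $\gamma_2$ of values of $H_2$ have the same quantifier-free type in the language of ordered groups. Replace $H_2$ by a sufficiently saturated elementary extension. Divisible ordered groups eliminate quantifiers, so $\gamma_1\mapsto\gamma_2$ extends to an embedding of value groups. By (M3), $\gamma_2\in Z(H_2)$.

The compactness theorem now shows that $Z(H)$ is defined in $\mathbb Q^{2^d}$ by a finite Boolean combination of homogeneous integer linear inequalities. The closed convex cone that it generates is therefore rational polyhedral. ∎

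### 3.4 Maximum likelihood

The likelihood of a dataset $\mathcal X$ under $L$ is $q^{|\mathcal X|c_{[d]}(L)}$ if $\mathcal X\subset L$, and zero otherwise. So we must maximize $c_{[d]}$ over the lattices of the model that contain $\mathcal X$.

Fix $\mathcal G$. For a lattice $L$ put $s_i(L)=c_{\operatorname{pa}(i)\cup i}-c_{\operatorname{pa}(i)}$. Then
$$\{x_i:x\in L,\ x_{\operatorname{pa}(i)}=0\}=\pi^{s_i(L)}\mathcal O. \tag{3.2}$$
The projection $L_{\operatorname{pa}(i)\cup i}\to L_{\operatorname{pa}(i)}$ splits. Hence there is a *regression vector* $b_i\in K^{\operatorname{pa}(i)}$ with $x_i-b_i\cdot x_{\operatorname{pa}(i)}\in\pi^{s_i(L)}\mathcal O$ for all $x\in L$. It can be read off from a Hermite normal form of $L_{\operatorname{pa}(i)\cup i}$. For any $b=(b_i)$ and $s\in\mathbb Z^d$, put
$$\Lambda(b,s)=\{x:\ x_i-b_i\cdot x_{\operatorname{pa}(i)}\in\pi^{s_i}\mathcal O\text{ for all }i\}.$$

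**Lemma 3.5.** *The lattice $\Lambda(b,s)$ lies in $\mathcal M_{\mathcal G}(K)$ and has $c_{[d]}=\sum s_i$. If $L\in\mathcal M_{\mathcal G}(K)$, then $L=\Lambda(b,s(L))$ for every choice $b$ of regression vectors of $L$.*

*Proof.* The change of variables to $x_i-b_i\cdot x_{\operatorname{pa}(i)}$ is unitriangular, and the new variables are independent on $\Lambda(b,s)$. This proves the first claim. For $L$ in the model, $c_{[i]}-c_{[i-1]}=s_i(L)$ for all $i$. So the two sides of $L\subseteq\Lambda(b,s(L))$ have equal volume. ∎

*Proof of Theorem 1.3.* (1) Let $L_0$ be the $\mathcal O$-span of the data, with regression vectors $b$. Every $L\supseteq L_0$ has $s_i(L)\le s_i(L_0)$ by (3.2). By Lemma 3.5, $\Lambda(b,s(L_0))$ maximizes the likelihood.

(2) Treat the parameter as a variable $x_*$ of $F$. To the coordinates of Section 3.1 add $T$, $T'$ and $f_j,g_j$ for $1\le j\le r$. Impose (F1)–(F4) and the following conditions.

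* For each $j$, the vectors $e_2,f_j,g_j$ form a circuit, and $\langle f_j\rangle\cap\langle e_0,e_1,e_2,f_1,\dots,f_{j-1}\rangle=0$.
* $T\in\langle P_1,f_1\rangle\cap\langle e_0,g_1\rangle$ and $e_0\in\langle T,g_1\rangle$.
* $T'\in\langle P_*,f_1\rangle\cap\langle e_0,g_1\rangle$ and $e_0\in\langle T',g_1\rangle$.

By Proposition 3.1 and Lemma 2.2, the configurations of this model are as follows. The module is free over some $\mathcal O/\pi^N$, with basis $e_0,e_1,e_2,f_1,\dots,f_r$. Up to units, the vectors are those of $w(x)$ for a solution $x$, together with the $f_j$ and
$$g_j=e_2+f_j,\qquad T=e_0+g_1,\qquad T'=e_0+x_*g_1.$$

Let $\Gamma$ consist of $e_0,u,T,T',f_1,g_1$ and all the $P_i,Q_i,D_i,E_\rho$. Choose $r=|\Gamma|-4$, so that the module has rank $|\Gamma|-1$. The dataset consists of:

* the vectors $\varepsilon_i$ for $i\notin\Gamma$;
* the indicator vector $y$ of $\Gamma\setminus\{f_1,g_1\}$;
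* the vector $y'$ with entry $1$ at $f_1,g_1,T$, entry $\theta$ at $T'$, and $0$ elsewhere.

Let $\nu\in\mathbb Z_{\geq0}\cup\{\infty\}$ be the supremum of those $N$ for which $F$ has a solution modulo $\pi^N$ with $x_*=\theta$. We claim that
$$\sup\{c_{[d]}(L):L\in\mathcal M_\Sigma(K),\ \mathcal X\subset L\}=\nu. \tag{3.3}$$

Given such a solution, take the configuration displayed above, with $n_i=N$ on $\Gamma$ and $n_i=0$ elsewhere. Its lattice contains $\varepsilon_i$ for $i\notin\Gamma$. It contains $y$ and $y'$ because, modulo $\pi^N$, they list the coefficients of $e_0$ and of $f_1$ in the configuration, and these coefficients vanish outside $\Gamma$. By Lemma 2.1, $c_{[d]}=|\Gamma|N-(|\Gamma|-1)N=N$.

Conversely, let $L=L(v,n)$ lie in the model and contain the data, and suppose $\gamma=c_{[d]}(L)\geq1$. For $i\notin\Gamma$ we have $n_i\le0$. For $i\in\Gamma$, some data point has $i$th entry $1$. Hence $c_{\{i\}}\le0$, that is, $n_i\le N$. Therefore
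$$\gamma\le\sum_{i\in\Gamma}n_i-(|\Gamma|-1)N\le\min_{i\in\Gamma}n_i\le N.$$
Number the coordinates $e_0,g_1,T,T'$ as $1,2,3,4$, and lift $x_*$ to $\xi\in\mathcal O$. By the definition of $L(v,n)$, there are $\mu_1,\dots,\mu_4\in K^\times$ such that on these coordinates every element of $L$ is congruent modulo $\pi^\gamma\mathcal O^4$ to a vector
$$(\mu_1\alpha,\ \mu_2\beta,\ \mu_3(\alpha+\beta),\ \mu_4(\alpha+\xi\beta)),\qquad\alpha,\beta\in K.$$
The $2\times2$ minors of any two such vectors satisfy $[14][23]=\xi\,[13][24]$. Apply this to the two integral vectors congruent to $(1,0,1,1)$ and $(0,1,1,\theta)$. We get $\xi\equiv\theta\pmod{\pi^\gamma}$. Since $\gamma\le N$, it follows that $\gamma\le\nu$. This proves (3.3).

As $c_{[d]}$ is an integer, the supremum is attained exactly when $\nu<\infty$. By compactness of $\mathcal O$, this happens exactly when the system has no solution over $\mathcal O$.

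(3) Take $\theta=0$, and add the data points $\pi\varepsilon_i$ for $i\in\Gamma$. The data now have full rank and force $n_i\le1$. The argument above shows that the maximum of $c_{[d]}$ is $\min(1,\nu)$. So the maximal likelihood decides whether $F$ is solvable over $k$. This is NP-hard: a 3-SAT instance is encoded by the equations $x_i^2=x_i$ and one cubic equation per clause. ∎

## 4. Bruhat-Tits buildings

Recall that $\mathcal B_d(K)$ is the flag complex on homothety classes of lattices in which two classes are adjacent when they have representatives $\pi L\subsetneq L'\subsetneq L$. The diagonal lattices span the standard apartment. We use two standard facts [AB08]. The building is a complete CAT(0) space. Also, for any simplex and any flag of subspaces, some basis is adapted to both.

*Proof of Theorem 1.4(1).* For fixed $b$, the classes $[\Lambda(b,s)]$ are the vertices of an apartment $\mathbb A_b$, which lies in the model. Given a simplex of the model, project its chain of lattices to $K^{\operatorname{pa}(i)\cup i}$. A basis adapted to this chain and to the line $K\varepsilon_i$ gives a regression vector common to all lattices of the chain. By Lemma 3.5, the simplex lies in some $\mathbb A_b$. Hence $\mathcal M_{\mathcal G}(K)=\bigcup_b\mathbb A_b$.

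We may assume $d\geq 2$. Note that $\Lambda(b,s)=\Lambda(0,s)$ whenever $s_j-s_i\ge-\operatorname{val}b_{ij}$ for all $j\in\operatorname{pa}(i)$. So the translations $s\mapsto s-t(1,2,\dots,d)$ carry any compact subset of $\mathbb A_b$ into $\mathbb A_0$ for large $t$. For all $b$, they are therefore restrictions of the geodesic flow toward one point at infinity. This flow is continuous and preserves the model. Any sphere in the model lies in a finite subcomplex, so it flows into the contractible set $\mathbb A_0$. Whitehead's theorem finishes the proof. ∎

The other two parts need control of the edges of a model. If $\pi L\subseteq L'\subseteq L$, then each $n_i$ and each $c_{\{i\}}$ increases by $0$ or $1$ from $L$ to $L'$. Hence
$$|h_{L'}(i)-h_L(i)|\le1. \tag{4.1}$$
Call $B\subseteq[d]$ *connected* for $L$ if $X_B$ does not split into two independent non-empty subvectors.

**Lemma 4.1.** *Let $\pi L\subseteq L'\subseteq L$, and let $B$ be connected for $L$. If $h_L$ and $h_{L'}$ agree on the subsets of $B$, then $L'_B=L_B$ or $L'_B=\pi L_B$.*

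*Proof.* Let $S=\{i\in B:n_i'=n_i+1\}$. For $I\subseteq B$ we have $c_I(L')-c_I(L)=|I\cap S|$. So $L'_S=\pi L_S$ and $L'_{B\setminus S}=L_{B\setminus S}$. The second equality gives $L_B=L'_B+(L_B\cap K^S)$. Projecting to $K^S$, we obtain $L_S=\pi L_S+(L_B\cap K^S)$. By Nakayama's lemma $L_S=L_B\cap K^S$, so $L_B=L_S\times L_{B\setminus S}$. Thus $S=\emptyset$ or $S=B$. ∎

*Proof of Theorem 1.4(2).* Take $\Sigma=\Sigma_F$. By Lemma 2.1 and Proposition 3.1, a lattice of the model is specified by:

* its diagonal hull $\prod_iL_{\{i\}}$;
* a level $N\geq0$;
* a solution $x$ over $\mathcal O/\pi^N$;
* $d$ units of this ring, up to a common factor.

It has $h(i)=N$ for all $i$, and $c_{[d]}=\sum_ic_{\{i\}}+(d-3)N$. Level $0$ is the standard apartment. For $N\ge0$, let $L'$ have level $N+1$ and hull $D$. Reducing its parameters gives the lattice $L'+\pi^ND$, which is adjacent to $L'$. These are the tree edges. We show that there are no other edges outside the apartment.

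Let $\pi L\subsetneq L'\subsetneq L$ have levels $N$ and $N'$. Replacing $(L,L')$ by $(L',\pi L)$ if needed, we have $N'\in\{N,N+1\}$ by (4.1).

If $N'=N+1$, then no $c_{\{i\}}$ changes, so the two lattices have the same hull $D$. Then $L\supseteq L'+\pi^ND$, and the volumes agree. This is a tree edge.

Suppose $N'=N\ge1$. On $B=\{e_0,e_1,e_2,u\}$, both lattices have $h(I)=N\min(|I|,3)$, so $B$ is connected. By Lemma 4.1, and the same replacement if needed, $L'_B=L_B$. The vectors indexed by $B$ generate the module. So an element of $L$ vanishing on $B$ lies in $\pi^ND$, where $D$ is the hull of $L$. Thus $L=L'+\pi^ND$, and Nakayama's lemma shows that $L'$ also has hull $D$. The volumes of $L$ and $L'$ then agree, a contradiction. ∎

Components away from the standard apartment come from a parity obstruction.

**Example 4.2.** On five coordinates $e_0,e_1,u,a,a'$, impose:

* $e_0,e_1,u$ is a circuit;
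* $e_0\in\langle a\rangle$;
* $a,e_1,a'$ is a circuit modulo $\langle e_0\rangle$.

Put $\ell=h(e_0)$. By Lemma 2.2, $\langle a\rangle/\langle e_0\rangle$ has length $\ell$, so $h(a)=2\ell$. By (4.1), $\ell$ is constant on each connected component. Every $\ell$ occurs: take the module $(\mathcal O/\pi^{2\ell})a\oplus(\mathcal O/\pi^\ell)e_1$, with $e_0=\pi^\ell a$, $u=e_0+e_1$ and $a'=a+e_1$. So this model in $\mathcal B_5(K)$ has infinitely many components.

*Proof of Theorem 1.4(3).* After a barycentric subdivision, $\Delta$ is a flag complex on a vertex set $[m]$. To Example 4.2 add coordinates $z_i,z_i'$ for $i\in[m]$, with the following conditions.

* **(a)** $z_i,z'_i,u$ is a circuit.
* **(b)** $z_i\perp e_1\mid e_0$ and $z_i'\perp e_0\mid e_1$.
* **(c)** $z_i\perp(a,z_1,\dots,z_{i-1})\mid(e_0,e_1)$.
* **(d)** $e_0\in\langle z_1,\dots,z_m\rangle$, and $z_i\perp z_j$ whenever $i\ne j$ and $ij$ is not an edge of $\Delta$.

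Consider a configuration of this model with $\ell=1$. All vectors other than $a,a'$ span modules of length one. We have $\langle a,e_1\rangle\cong\mathcal O/\pi^2\oplus k$. Since $e_0\in\pi\langle a\rangle$, any two of $a,e_1,a'$ generate this module, and so $h(a')=2$. It follows that $h$ is the same for all such configurations on the subsets of each of
$$\{a,e_0\},\quad\{e_0,e_1,u\},\quad\{a,e_1,a'\},\quad\{z_i,z_i',u\}, \tag{4.2}$$
and that these sets are connected.

Let $\sigma=\{i:z_i\in\langle e_0,e_1\rangle\}$. For $i\in\sigma$, conditions (a) and (b) give $\langle z_i\rangle=\langle e_0\rangle$ and $\langle z_i'\rangle=\langle e_1\rangle$. By (c), the other $z_i$ are independent modulo $\langle a,e_1\rangle$, so $h([d])=3+m-|\sigma|$. By (d), $\sigma$ is a non-empty face of $\Delta$.

For $\sigma\subseteq[m]$, define $L^\sigma\subset\mathcal O^d$ by $x_{a'}\equiv x_a+\pi x_{e_1}\pmod{\pi^2}$ and the following congruences modulo $\pi$:
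$$x_{e_0}\equiv x_a,\qquad x_u\equiv x_{e_0}+x_{e_1},\qquad x_{z_i}+x_{z_i'}\equiv x_u\ \ (i\in[m]),\qquad x_{z_i}\equiv x_{e_0}\ \ (i\in\sigma).$$
Its configuration extends that of Example 4.2, with $\ell=1$, by $z_i=e_0+f_i$ and $z_i'=e_1-f_i$. Here $f_i=0$ for $i\in\sigma$, and the other $f_i$ generate new summands isomorphic to $k$. So $L^\sigma$ lies in the model whenever $\sigma$ is a non-empty face. All these lattices have hull $\mathcal O^d$, so their classes are distinct. If $\sigma\subsetneq\sigma'$, then $\pi L^\sigma\subsetneq L^{\sigma'}\subsetneq L^\sigma$.

Now let $L'$ lie in the model, with $\pi L^\sigma\subsetneq L'\subsetneq L^\sigma$. It also has $\ell=1$; let $\sigma'$ be its face. Apply Lemma 4.1 to the sets (4.2). They cover all coordinates and are linked by their overlaps, so the same alternative holds for each. Hence one lattice $L''\in\{L',\pi^{-1}L'\}$ has the same projections as $L^\sigma$ to all of them. This lattice is comparable with $L^\sigma$, has hull $\mathcal O^d$, and lies in $L^\emptyset$.

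The configuration of $L''$ therefore satisfies $z_i+z_i'=e_0+e_1$. For $i\in\sigma'$, this forces $z_i=e_0$. So $L''\subseteq L^{\sigma'}$. The two lattices have the same hull, the same $h(i)$ and the same $h([d])$, so they are equal. As $L^\sigma$ and $L^{\sigma'}$ are comparable, so are $\sigma$ and $\sigma'$.

Thus the neighbours of $[L^\sigma]$ in the model are exactly the $[L^{\sigma'}]$ for the other non-empty faces $\sigma'$ comparable with $\sigma$. Since the building is a flag complex and $\Delta$ is connected, these classes span a connected component isomorphic to the barycentric subdivision of $\Delta$. ∎

## 5. Summary and open questions

Each independence matroid of a Gaussian is realizable over the residue field. Yet the ways in which these matroids fit together determine $K$, and so do the linear inequalities among the tropical coefficients. Models of acyclic digraphs are simple, both geometrically and computationally, while general models are not. Three questions remain.

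First, Theorem 1.2 does not list the facets of $\mathcal C_d(K)$. What are they for small $d$?

Second, our constructions are not economical. What is the least dimension in which Gaussians distinguish $\mathbb Q_p$ from $\mathbb F_p((t))$?

Third, Theorem 1.3(2) is a reduction in one direction only. Over $\mathbb F_p((t))$, would an algorithm for Hilbert's tenth problem also decide whether a maximum likelihood estimate exists?
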